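# THE EXACT WORST-CASE ORDER OF A DESCENT LIU–STOREY CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient methods of Sun and Liu [Acta Math. Vietnam., 2012, 37:161–169] use a line search that needs no Lipschitz constant and asks only for descent, rather than sufficient descent. We determine what this costs on $m$-strongly convex functions with $L$-Lipschitz gradient. Fix $m$ and the parameters of the method, and let $\kappa=L/m$ be large. Then the Liu–Storey members of the family need $\Theta(\kappa^{13/8}\log(1/\varepsilon))$ iterations in the worst case to reduce the optimality gap by a small factor $\varepsilon$. The lower bound holds in four variables. For the other members, or when sufficient descent is imposed, $O(\kappa\log(1/\varepsilon))$ iterations suffice. The exponent $13/8$ is also exact for the classical Liu–Storey method, in the worst case over weak Wolfe steps that produce descent directions.

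*Key words and phrases.* Conjugate gradient method, sufficient descent, worst-case complexity.

## 1. Introduction

We study the minimization of a differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

where $f_k=f(x_k)$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$ and

$$\beta_{k+1}=\frac{g_{k+1}^\top y_k}{\Gamma_k},\qquad \Gamma_k=u_1\|g_k\|^2-u_2g_k^\top d_k,\qquad u_1,u_2\ge0,\quad u_1+u_2>0. \tag{1.2}$$

This is the family of Sun and Liu [1]. The choice $(u_1,u_2)=(1,0)$ gives the Polak–Ribière–Polyak (PRP) method, and $(0,1)$ gives the Liu–Storey (LS) method [2].

Following Grippo and Lucidi [3], Shi and Guo [4] accept a step only if the next direction satisfies a sufficient descent condition. Their trial step uses an estimate of the Lipschitz constant $L$. Drawing on Yu, Guan and Wei [5], Sun and Liu replace this estimate by a free constant $c$ and test only $g_{k+1}^\top d_{k+1}<0$. For $u_1=0$, however, their convergence theorem assumes $Lc<1$. This requires a bound on $L$ and makes sufficient descent automatic. It is therefore natural to ask how fast the method is when $Lc$ is large, so that both safeguards are really absent.

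The role of sufficient descent in global convergence was examined by Gilbert and Nocedal [6] and by Dai et al. [7], who showed that it can be removed from the standard analyses. Less is known about rates. For the PRP method with exact line search, which coincides with the LS method, Das Gupta et al. [8] obtained a bound of order $\kappa^2\log(1/\varepsilon)$, together with computed worst cases for up to four iterations. The complexity bounds in [9, 10] concern methods with restarts. We know of no earlier matching bounds in $\kappa$ for the LS method.

We use the following hypotheses.

**Assumption 1.1.** (H1): $f$ is convex, $f^*=\inf f$ is finite, and $g$ is $L$-Lipschitz on $\mathbb R^n$.

(H2): $f-\frac m2\|\cdot\|^2$ is convex, where $m>0$.

Let $\mathcal F(m,L)$ be the class of functions satisfying both, and put $\kappa=L/m$ and $\Delta_k=f_k-f^*$. For a given method, let $N(m,L,\varepsilon)$ be the supremum, over $n$, $f\in\mathcal F(m,L)$ and $x_1$, of the least $k$ with $\Delta_{k+1}\le\varepsilon\Delta_1$. For fixed parameters, fixed $m$, large $L$ and small $\varepsilon$, we prove three results.

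1. If $u_1=0$, then $N$ has exact order $\kappa^{13/8}\log(1/\varepsilon)$. The method is thus slower than steepest descent by the factor $\kappa^{5/8}$ in the worst case.
2. This loss disappears if $u_1>0$ or if sufficient descent is imposed.
3. The same exact order as in (1) holds for the LS method with weak Wolfe steps that produce descent directions.

Section 2 recalls the method. Section 3 proves the upper bounds, Section 4 constructs the matching example, and Section 5 concludes.

## 2. The method

We add a parameter $\gamma$ in order to compare the two descent tests. The method of [1] is the case $\gamma=0$, and we run it without a stopping test.

**Algorithm 2.1.**

Step 0: Choose $x_1$, $c>0$, $\rho,\mu\in(0,1)$, $\gamma\in[0,1)$ and $u_1,u_2$ as in (1.2). Put $d_1=-g_1$ and $k=1$.

Step 1: Let $\alpha_k$ be the largest of the numbers $c\rho^j\Gamma_k/\|d_k\|^2$, $j=0,1,\dots$, for which (1.1)–(1.2) give

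$$f_{k+1}\le f_k+\mu\alpha_k\big(g_k^\top d_k-c\alpha_k\|d_k\|^2\big), \tag{2.1}$$

$$g_{k+1}^\top d_{k+1}<-\gamma\|g_{k+1}\|^2. \tag{2.2}$$

Step 2: Increase $k$ by one and return to Step 1.

Throughout we write

$$e_k=\frac{d_k}{\|d_k\|},\quad p_k=-g_k^\top e_k,\quad \sigma_k=\alpha_k\|d_k\|=h_kp_k,\quad w_k=L\sigma_kp_k,\quad Y_k=g_{k+1}^\top y_k .$$

The next lemma is essentially (3.5)–(3.7) of [1].

**Lemma 2.1.** *Under (H1), Algorithm 2.1 is well defined. With $r_k=\Gamma_k/|g_k^\top d_k|$,*

$$\min\Big\{cr_k,\ \frac{\rho(1-\mu)}{L+\mu c},\ \frac{\rho(1-\gamma)r_k}{L}\Big\}\le h_k\le cr_k .$$

*Proof.* By induction $p_k>0$. The trial values of $h_k$ are $h=cr_k\rho^j$. If $h\le(1-\mu)/(L+\mu c)$, the descent lemma gives (2.1), and $g_{k+1}\ne0$ because $\|y_k\|<p_k\le\|g_k\|$. Moreover $|\beta_{k+1}g_{k+1}^\top d_k|\le(Lh/r_k)\|g_{k+1}\|^2$. So (2.2) holds if also $h<(1-\gamma)r_k/L$. □

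Under (H1), the following standard inequalities hold [11]:

$$f(x')\ge f(x)+g(x)^\top(x'-x)+\frac{\|g(x')-g(x)\|^2}{2L},\qquad \|g_k\|^2\le2L\Delta_k .$$

Under (H2) we also have $\|g_k\|^2\ge2m\Delta_k$. Hence every step with $f_k-f_{k+1}\ge\mu\sigma_kp_k>0$ satisfies

$$\|y_k\|^2\le2w_k,\qquad \mu w_k\le L(f_k-f_{k+1})\le w_k. \tag{2.3}$$

**Remark 2.1.** If $u_1=0$ and $u_2=u$, then $r_k=u$ and the iteration reads

$$x_{k+1}=x_k+h_kp_ke_k,\qquad d_{k+1}=-g_{k+1}+b_ke_k,\qquad b_k=\frac{Y_k}{up_k}. \tag{2.4}$$

## 3. Upper bounds

We first consider, under (H1), any sequence (2.4) with

$$p_k>0,\qquad f_k-f_{k+1}\ge\mu\sigma_kp_k,\qquad h_*\le Lh_k\le\Lambda, \tag{3.1}$$

where $h_*>0$ and $\Lambda\ge1$. Constants implied by $\lesssim$ and $\gtrsim$ depend only on $u,\mu,h_*$. Put

$$t=\Lambda^{-1/8},\qquad W_k=w_k+\dots+w_{k+4},\qquad Y_k^\pm=\max\{\pm Y_k,0\}.$$

The Cauchy–Schwarz inequality bounds $Y_k^-$ only by $\|g_k\|\sqrt{2w_k}$. The key lemma gives a linear bound whenever progress is slow. The reason is that a negative $Y_k$ then reverses the direction of motion, and convexity makes the return trip costly.

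**Lemma 3.1.** *There is $\delta=\delta(u,h_*)>0$ such that $W_k\le\delta^2t^2\|g_k\|^2$ implies*

$$\max_{k\le j\le k+3}Y_j\gtrsim t^4\|g_k\|^2\qquad\text{and}\qquad Y_k^-\lesssim W_k .$$

*Proof.* Replacing $f(x)$ by $a^{-2}f(ax)$, we may assume $\|g_k\|=1$. The implied constants below do not depend on $\delta$, which is taken small. For $k\le j\le k+4$, (2.3) and (3.1) give $\|y_j\|+p_j\lesssim\delta t$ and $\|y_j\|\le\sqrt2\,t^{-4}p_j$. Hence

$$\tfrac12\le\|g_{j+1}\|\le2,\qquad |b_j|\lesssim\min\{t^{-4},\ \delta t/p_j\}. \tag{3.2}$$

Put $q_j=g_{j+1}^\top e_j$, and call $j\in[k,k+3]$ *blocked* if $b_jq_j>1/8$. If $j$ is not blocked, then

$$p_{j+1}\|d_{j+1}\|=\|g_{j+1}\|^2-b_jq_j\ge\tfrac18 .$$

Since $p_{j+1}$ is small, $\|d_{j+1}\|\ge4$, and so $|b_j|\ge\|d_{j+1}\|/2$. Therefore

$$p_{j+1}\ge\frac1{16|b_j|}\gtrsim\max\Big\{t^4,\frac{p_j}{\delta t}\Big\},\qquad \|e_{j+1}-\operatorname{sgn}(b_j)e_j\|\le\frac{2\|g_{j+1}\|}{|b_j|}\le64p_{j+1}. \tag{3.3}$$

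In particular $p_{j+1}\ge2p_j$. If none of $k,\dots,k+3$ were blocked, (3.3) would give $p_{k+4}\gtrsim t/\delta^3$. This contradicts $p_{k+4}\lesssim\delta t$.

From now on let $j$ be the first blocked index. By (3.2), $|q_j|\ge512p_j$. Convexity gives $q_j\ge-p_j$, so $q_j>0$ and $Y_j>0$. Since $q_j\le\|y_j\|$ and $Y_jq_j>up_j/8$, we obtain

$$Y_j\gtrsim t^4,\qquad p_j\lesssim\|y_j\|^2\lesssim W_k. \tag{3.4}$$

This proves the first assertion.

Suppose now that $Y_k<0$. Then $j>k$. Let $i$ be the last index in $[k,j)$ with $Y_i<0$. Summing (3.3) yields

$$\|e_i+e_j\|\le128p_j,\qquad \|e_l-e_j\|\le128p_j\quad(i<l\le j).$$

Hence $-g_{j+1}^\top e_i\ge q_j/2$ and $g_{j+1}^\top e_l\le3q_j/2$. By (2.3) and convexity,

$$\frac{W_k}L\ge f_i-f_{j+1}\ge g_{j+1}^\top(x_i-x_{j+1})\ge\frac{q_j}2\Big(\sigma_i-3\sum_{l=i+1}^j\sigma_l\Big).$$

As $p_{i+1}\le p_l\le q_j$ for $i<l\le j$, it follows that $L\sigma_ip_{i+1}\le5W_k$. On the other hand, (3.3) and $Y_i^2\le8w_i$ give

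$$L\sigma_ip_{i+1}\ge\frac{uw_i}{16|Y_i|}\ge\frac{u|Y_i|}{128}.$$

Thus $|Y_i|\lesssim W_k$. If $i>k$, then (3.3), applied at $i-1$ and at $i$, and (3.4) give

$$t^4\lesssim p_i\lesssim|Y_i|p_{i+1}\le|Y_i|p_j\lesssim W_k^2\le\delta^4t^4 .$$

This is impossible for small $\delta$. Hence $i=k$, which proves the second assertion. □

**Theorem 3.1.** *Under (H1), every sequence satisfying (2.4) and (3.1) obeys*

$$\sum_{j\ge k}\|g_j\|^2\lesssim L\Lambda^{5/8}\Delta_k\qquad(k\ge1).$$

*If (H2) also holds, then $\Delta_k$ is at least halved in every $O(\kappa\Lambda^{5/8})$ iterations.*

*Proof.* If $W_j>\delta^2t^2\|g_j\|^2$, then $Y_j\ge-\|g_j\|\|y_j\|\ge-\sqrt2\,W_j/(\delta t)$. Together with Lemma 3.1, this shows that for every $j$

$$Y_j^-\lesssim t^{-1}W_j,\qquad \|g_j\|^2\lesssim t^{-2}W_j+t^{-4}\sum_{l=j}^{j+3}Y_l^+. \tag{3.5}$$

By (2.3), $\sum_{j\ge k}W_j\lesssim L\Delta_k$. The identity $2Y_j=\|g_{j+1}\|^2-\|g_j\|^2+\|y_j\|^2$ gives $\sum_{j=k}^lY_j\lesssim L\Delta_k$ for all $l\ge k$. Therefore $\sum_{j\ge k}Y_j^+\lesssim t^{-1}L\Delta_k$, and (3.5) yields $\sum_{j\ge k}\|g_j\|^2\lesssim t^{-5}L\Delta_k$.

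Under (H2), this sum is at least $2ml\Delta_{k+l}$ for every $l$, which gives the last assertion. □

The next result shows that the factor $\Lambda^{5/8}$ can arise only when $u_1=\gamma=0$.

**Theorem 3.2.** *Suppose that $u_1>0$ or $\gamma>0$. For $L\ge1$ and $\varepsilon\le1/2$, Algorithm 2.1 satisfies $N(m,L,\varepsilon)\le C\kappa\log(1/\varepsilon)$, where $C$ depends only on its parameters.*

*Proof.* We have $\Gamma_k\ge\nu\|g_k\|^2$ with $\nu=u_1+\gamma u_2>0$. Put

$$\xi_k=\frac{\|y_k\|}{\nu\|g_k\|},\qquad \Phi_k=\max\Big\{\frac12,\frac{\|d_k+g_k\|}{\|g_k\|}\Big\}.$$

If $\Phi_k=1/2$, then $p_k\ge\|g_k\|/3$ and $r_k\ge2\nu/3$. By Lemma 2.1, $w_k/\|g_k\|^2$ is then bounded below by a positive constant.

If $\Phi_{k+1}>1/2$, then (1.2) gives $\Phi_{k+1}\le3\xi_k\Phi_k$, so $2\log(\Phi_{k+1}/\Phi_k)\le9\xi_k^2-1$. Otherwise $\Phi_{k+1}\le\Phi_k$. Since $\Phi_1=1/2$, summation shows that at most $9\sum_{k\le l}\xi_k^2$ indices $k\le l$ have $\Phi_k>1/2$.

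Counting both kinds of indices and using (2.3), we get

$$l\le C'\sum_{k\le l}\frac{w_k}{\|g_k\|^2}\le\frac{C'\kappa}{2\mu}\sum_{k\le l}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\le\frac{C'\kappa}{2\mu}\log\frac{\Delta_1}{\Delta_{l+1}}. \qquad □$$

## 4. A matching example

We prescribe iterates that repeat up to a linear map and then fit a function to them. This approach goes back to Powell [12], and the use of convex interpolation follows [13, 8]. We need the following form of the interpolation theorem.

**Lemma 4.1** ([14, Theorem 2.4]). *Suppose that a family of triples $(x_i,g_i,f_i)$ satisfies*

$$\mathcal B(i,j):=f_i-f_j-g_j^\top(x_i-x_j)\ge\frac{\|g_i-g_j\|^2}{2M}\quad\text{for all }i,j.$$

*Then some convex function with $M$-Lipschitz gradient has value $f_i$ and gradient $g_i$ at each $x_i$.*

Fix $u>0$ and $\rho,\mu\in(0,1)$. Put

$$\bar\theta=\frac{1+\mu}2,\qquad \vartheta=\frac{1+\bar\theta}2,\qquad K=\frac3\mu .$$

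Let $H$ be an integer power of $\rho$ with $H\le\min\{1/(2K),(1-\bar\theta)/50\}$. Let $\theta:(0,1]\to[\mu,\bar\theta]$ be any function, and write $\theta_k=\theta(h_k)$.

In this section $t\to0$ through integer powers of $\rho$, and $T=\lceil t^{-3}\rceil$. A parameter $z\in\mathbb R^8$ ranges over the closed unit ball about

$$z^*=\big(\tfrac{56}9,\tfrac{56}9,\tfrac{20}9,\tfrac{79}{18},-5,0,-3,0\big).$$

All estimates are uniform in $z$, $\theta$ and the indices. We write $\sim$ when a ratio tends to $1$, and $\asymp$ when it stays between two positive constants. Superscripts denote coordinates in $\mathbb R^4$, and $g^\perp=(g^{(3)},g^{(4)})$.

One *pass* consists of $S=2T+7$ steps. We name its indices $1,\dots,S$, in order,

$$A,\ B,\ C,\ [-T],\dots,[T],\ P,\ Q,\ R,$$

and write $k'=k+S$. The steps $[i]$ with $|i|<T$ are called *fine*. They follow a level surface while the gradient norm slowly grows. Steps $A,B,C$ cancel this growth, and steps $Q,R$ reverse the motion. A pass has about $2t^{-3}$ steps and will lower $f$ by only $O(t^{10})$.

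| $k$ | $v_k$ | $\pi_k$ | $h_k$ | $g_k^{(4)}$ | $\ell_k\sim$ | $\eta_k/u\sim$ |
|---|---|---|---|---|---|---|
| $A$ | $-2t$ | $t^5$ | $1$ | $t$ | $t^5$ | $-z_2t$ |
| $B$ | $-2t-t^4/z_2$ | $-Kt^4$ | $Ht^4$ | $t$ | $-HKt^8$ | $-Kt^2$ |
| $C$ | $-2t+t^2$ | $t^2$ | $t^6$ | $t$ | $t^8$ | $t$ |
| $[-T]$ | $-t$ | $t^5$ | $1$ | $t$ | $t^5$ | $t$ |
| fine $[i]$ | $it/T$ | $t^5/T$ | $1$ | $t$ | $t^8$ | $t^4$ |
| $[T]$ | $t$ | $t^5$ | $1$ | $t$ | $t^5$ | $t^4$ |
| $P$ | $2t$ | $t^5+z_6t^{15/2}$ | $1$ | $t$ | $t^5$ | $t^4$ |
| $Q$ | $3t$ | $z_3t^4$ | $Ht^4$ | $z_5t$ | $Hz_3t^8$ | $-t^2/\vartheta$ |
| $R$ | $3t-\vartheta z_3t^2$ | $-z_3t^2(1+z_3t)$ | $Ht^6$ | $z_5t$ | $-Hz_3t^8$ | $z_3t$ |
| $A'$ | $2t$ | $-\lambda t^5$ | | $-\lambda t$ | | |

Table 1. Data for one pass, with $\lambda=\sqrt{2f_{A'}}$. The last two columns are derived from the others.

We seek points $x_k$, gradients $g_k$, values $f_k$ and vectors $D_k=(-v_k,1,n_k)$, with $n_k\in\mathbb R^2$, such that

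$$g_k^\top D_k=-\pi_k,\qquad g_k^\top x_k=2f_k, \tag{4.1}$$

$$x_{k+1}=x_k+\ell_kD_k,\qquad f_{k+1}=f_k-\theta_k\ell_k\pi_k,\qquad \ell_k=h_k\pi_k/\|D_k\|^2, \tag{4.2}$$

$$(1-\tau_kg_{k+1}^{(2)})D_{k+1}=D_k-\tau_kg_{k+1},\qquad Y_k=\eta_k\big(g_{k+1}^{(1)}+v_{k+1}g_{k+1}^{(2)}\big), \tag{4.3}$$

where

$$\tau_k=\frac{v_{k+1}-v_k}{g_{k+1}^{(1)}+v_{k+1}g_{k+1}^{(2)}},\qquad \eta_k=\frac{u\pi_k}{v_{k+1}-v_k}.$$

The first two coordinates of the vector equation in (4.3) hold identically. The starting values are

$$x_A=(1,z_7t^5,-10u,z_8t^7),\quad f_A=\tfrac12,\quad n_A=t^2\big(\tfrac{z_4}{10},2\big),\quad g_A^{(1)}=1+uz_1t,$$

and (4.1) determines $g_A^{(2)},g_A^{(3)}=O(t)$. Let $U=\operatorname{diag}(1,-1,1,-1)$.

**Lemma 4.2.** *For small $t$ there are $z=z^*+o(1)$ and a solution of (4.1)–(4.3) with*

$$g_C^{(1)}=1,\qquad x_{A'}=\lambda Ux_A,\qquad g_{A'}=\lambda Ug_A,\qquad D_{A'}=-UD_A. \tag{4.4}$$

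*Proof.* *Existence for each $z$.* Given step $k$, (4.2) determines $x_{k+1}$ and $f_{k+1}$. Then (4.1) at $k+1$ and (4.3) are five equations for the five unknowns $(g^{(1)},g^{(2)},g^{(3)},n)_{k+1}$.

Treat $\eta_k$ as an independent datum. Consider the point where $g_k=g_{k+1}=(1,0,0,0)$, $x_{k+1}=(1,0,-10u,0)$, $f_{k+1}=1/2$, and all other data and unknowns vanish. The differentials of the equations with respect to the unknowns are there

$$dg^{(2)},\qquad dg^{(1)}-10u\,dg^{(3)},\qquad dn,\qquad dg^{(1)}.$$

They are independent, so there is a unique local solution, and it is smooth in the data.

If $(x,f,v,\pi,g^{(4)})_{k+1}$ is replaced by its value at $k$ and $\eta_k$ by $0$, this solution is $(g_k,n_k)$. Hence

$$\|y_k\|+\|n_{k+1}-n_k\|\lesssim\varrho_k:=|\eta_k|+|\ell_k|+|v_{k+1}-v_k|+|\pi_{k+1}-\pi_k|+|g_{k+1}^{(4)}-g_k^{(4)}|. \tag{4.5}$$

Here $\varrho_k$ is $O(t^4)$ for fine steps, $O(t^2)$ for $B$ and $Q$, and $O(t)$ for the other six steps. So $\sum\varrho_k=O(t)$, and by induction the whole pass exists and is continuous in $z$.

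We have $g_k=(1,0,0,0)+O(t)$ and $n_k=O(t)$, so (4.3) gives

$$g_{k+1}^{(1)}-g_k^{(1)}=\eta_k+O(t\varrho_k),\qquad n_{k+1}-n_k=-(v_{k+1}-v_k)\big(g_{k+1}^\perp+O(t^2)\big). \tag{4.6}$$

Thus $n_k=O(t^2)$. By (4.2), $x_k=x_A+O(t^5)$ and $2f_k=1+O(t^{10})$. Writing $g_k^{(1)}=1+ua_kt$, we get from (4.1)

$$g_k^{(2)}=v_k+O(t^2),\qquad g_k^{(3)}=a_kt/10+O(t^5).$$

*Choice of $z$.* Put $z_0=z_1-z_2$ and $s=i/T$. Summing (4.6) gives the following values, up to $o(1)$.

| $k$ | $a_k$ | $10D_k^{(3)}/t^2$ | $D_k^{(4)}/t^2$ |
|---|---|---|---|
| $A$ | $z_1$ | $z_4$ | $2$ |
| $B,C$ | $z_0$ | $z_4$ | $2$ |
| $[-T]$ | $z_0+1$ | $z_4-z_0-1$ | $1$ |
| $[i]$, $i>-T$ | $z_0+3+s$ | $z_4-z_0(s+2)-\frac72-3s-\frac{s^2}2$ | $-s$ |
| $P$ | $z_0+4$ | $z_4-4z_0-11$ | $-2$ |
| $Q,R$ | $z_0+4$ | $z_4-5z_0-15$ | $-2-z_5$ |
| $A'$ | $z_0+4+z_3$ | $z_4-4z_0-11+z_3$ | $-3-z_5$ |

Table 2. Limiting values along a pass.

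Consider the conditions $g_C^{(1)}=1$ and $g_{A'}^{(1)}=\lambda g_A^{(1)}$, and the last two coordinates of $D_{A'}=-UD_A$. After scaling, and up to $o(1)$, they read

$$z_0=0,\qquad 4+z_3-z_2=0,\qquad 2z_4-4z_0+z_3-11=0,\qquad z_5+5=0 .$$

Next, $x_{A'}-x_A=\sum\ell_kD_k$. Under the matching $A\leftrightarrow P$, $[i]\leftrightarrow[-i]$, the slopes $v_k$ are opposite, and

$$\ell_{[i]}/\ell_{[-i]}=1+O(t^4),\qquad \ell_P/\ell_A=1+z_6t^{5/2}+O(t^4). \tag{4.7}$$

The four unmatched steps have length $O(t^8)$. Hence $x_{A'}^{(1)}-x_A^{(1)}=-2z_6t^{17/2}+O(t^9)$. The other coordinates follow from the tables. After scaling, and up to $o(1)$, the condition $x_{A'}=\lambda Ux_A$ therefore reads

$$z_6=0,\qquad 2z_7+6=0,\qquad 6z_4-12z_0-\tfrac{79}3=0,\qquad z_8=0 .$$

These eight affine equations have the unique solution $z^*$. The errors are continuous in $z$ and uniformly $o(1)$. So Brouwer's fixed point theorem gives an exact solution $z=z^*+o(1)$.

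For this $z$, the vectors $g_{A'}$ and $\lambda Ug_A$ have the same first and fourth coordinates, and the same inner products with $D_{A'}$ and $x_{A'}$. Hence they are equal. □

Fix this solution and continue it to all $k\ge1$ by

$$(x,g,f,D,\pi,h)_{k'}=(\lambda Ux_k,\ \lambda Ug_k,\ \lambda^2f_k,\ -UD_k,\ -\lambda\pi_k,\ h_k).$$

Put $e_k=\operatorname{sgn}(\pi_k)D_k/\|D_k\|$. Then $p_k>0$ and $h_kp_ke_k=\ell_kD_k$. By (4.3),

$$-g_{k+1}+b_ke_k=\frac{1-\tau_kg_{k+1}^{(2)}}{\tau_k}D_{k+1}.$$

Table 1 shows that $\tau_k$ has the sign of $\pi_{k+1}$, so this vector is a positive multiple of $e_{k+1}$. The sequence therefore obeys (2.4) on the first pass, and by symmetry on all passes.

We next verify convexity. Put $\phi_k=\sqrt{2f_k}$, $\hat x_k=x_k/\phi_k$ and $\hat g_k=g_k/\phi_k$. Then $\hat x_{k'}=U\hat x_k$ and $\hat g_{k'}=U\hat g_k$, so these two sequences have period $2S$.

**Lemma 4.3.** *For all $i,j\ge1$,*

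$$\hat g_j^\top(\hat x_j-\hat x_i)\gtrsim t^8\|\hat g_i-\hat g_j\|^2+\|\hat x_i-\hat x_j\|^2 .$$

*Proof.* By symmetry we may take $j\le S$, $i\le2S$ and $i\ne j$. Put $E_j(i)=g_j^\top(\hat x_j-\hat x_i)$. We always have $\|\hat g_i-\hat g_j\|=O(t)$ and $\|\hat x_i-\hat x_j\|=O(t^5)$. In view of (4.5) and Table 1, it suffices to show

$$E_j(i)\gtrsim\begin{cases}t^{16}(i-j)^2&\text{if }i,j\in\{[1-T],\dots,[T]\},\\ t^{12}&\text{if }\{i,j\}=\{B,C\}\text{ or }\{Q,R\},\\ t^{10}&\text{otherwise.}\end{cases} \tag{4.8}$$

For $j,k\le S$ we have the identities

$$\begin{aligned}\phi_{k+1}(\hat x_{k+1}-\hat x_k)&=\ell_kD_k+\frac{2\theta_k\ell_k\pi_k}{\phi_k+\phi_{k+1}}\hat x_k,\\ -g_j^\top D_k&=\pi_j+g_j^{(1)}(v_k-v_j)-(g_j^\perp)^\top(n_k-n_j).\end{aligned} \tag{4.9}$$

Let $V_{jk}$ be the total variation of $v$ between $j$ and $k$. By (4.6) and (4.9), the increment $J_j(k)=E_j(k+1)-E_j(k)$ satisfies

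$$J_j(k)=\ell_k\big[\pi_j-\theta_k\pi_k+v_k-v_j+O(t)(|\pi_j|+|\pi_k|+V_{jk})\big]. \tag{4.10}$$

*Case 1: $j\le P$ and $i\le R$.* By (4.10), $J_j(j)\sim(1-\theta_j)\ell_j\pi_j$. For $k\ne j$ with $k\le Q$, we have $J_j(k)\sim\ell_k(v_k-v_j)$, unless both $j$ and $k$ lie in $\{A,B,C\}$. Within that set, (4.10) gives

$$J_A(B)=O(t^{12}),\qquad J_A(C)\asymp J_B(C)\asymp t^{10},\qquad -J_B(A)\asymp t^9 .$$

For $j=C$ we use (4.9) directly. Here $g_C^{(1)}=1$, $g_C^\perp=(O(t^5),t)$, and $D_k^{(4)}-D_C^{(4)}\sim t^3$ for $k=A,B$. Since $\theta_BK\ge3$, we get

$$-J_C(A)\sim t^9,\qquad -J_C(B)\sim HK(\theta_BK-1-1/z_2)t^{12}\asymp t^{12}.$$

So $E_j(i)$ increases as $i$ moves away from $j$ in either direction, except possibly across step $B$ when $j\notin\{B,C\}$. For $j=A$ this exception is negligible. For $j>C$ it cancels at most a fraction $HK+o(1)\le\frac12+o(1)$ of the increase across step $C$.

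Each of the steps $A,C,[\pm T],P$ contributes $\gtrsim t^{10}$, and a fine step $k$ contributes $\gtrsim t^{16}(1+|k-j|)$. This proves (4.8) in this case. It also gives $E_j(Q)\ge(1-\bar\theta+o(1))t^{10}$.

*Case 2: $j\le P$ and $i\in\{A',Q',R'\}$.* We have $\ell_Q=Hz_3t^8(1+O(t^2))$ and $\ell_R=-Hz_3t^8(1+z_3t+O(t^2))$. So (4.9) gives

$$\hat x_{A'}-\hat x_Q=Hz_3^2t^9\big((3-\vartheta+\theta_R+o(1))t,\ -1+o(1),\ O(t),\ O(t)\big).$$

Take the inner product of $g_j$ with this vector and with its image under $U$. For every $j\le S$ we obtain

$$\begin{aligned}E_j(A')&=E_j(Q)-Hz_3^2t^{10}\big(3-\vartheta+\theta_R-v_j/t+o(1)\big),\\ E_j(Q')&=E_j(A)+Hz_3^2t^{10}\big(3-\vartheta+\theta_R+v_j/t+o(1)\big).\end{aligned} \tag{4.11}$$

For $j\le P$ we have $|v_j|\le(2+o(1))t$. The term subtracted in the first line is then at most $25Ht^{10}\le\frac12(1-\bar\theta)t^{10}$. The term added in the second line is $\gtrsim t^{10}$. Finally, $E_j(R')-E_j(Q')\sim\ell_Q(3t+v_j)>0$. Together with Case 1, these facts give (4.8).

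*Case 3: $j\le P$ and $i=k'$ with $B\le k\le P$.* Define the mirror index $k^*$ by

$$B^*=C^*=[-T]^*=P,\qquad P^*=[-T],\qquad [l]^*=[1-l]\quad(l>-T).$$

The matching in (4.7) pairs the matched steps before $k$ with those from $k^*$ onward. Since $\hat x_{A'}=U\hat x_A$, the first two coordinates of $\hat x_{k^*}-U\hat x_k$ are $O(t^{17/2})$ and $O(t^{15/2})$.

By Tables 1 and 2,

$$x_k^{(4)},\,x_{k^*}^{(4)}\ge(2+o(1))t^7,\qquad |x_{k^*}^{(3)}-x_k^{(3)}|\le1.6\,t^7,\qquad |g_j^{(3)}|\le0.7\,t,\qquad g_j^{(4)}=t .$$

As $E_j(k^*)\ge0$ by Case 1, we conclude that

$$E_j(k')=E_j(k^*)+g_j^\top(\hat x_{k^*}-U\hat x_k)\ge(4-1.12+o(1))t^8 .$$

*Case 4: $j\in\{Q,R\}$.* By (4.10), $E_Q(R)\asymp t^{12}$ and $E_R(Q)\sim(1-\vartheta)Hz_3^2t^{10}$. By (4.11),

$$E_j(A')-E_j(Q)\sim(\vartheta-\theta_R)Hz_3^2t^{10}\asymp t^{10}.$$

For every other $i$, the second coordinate $\xi$ of $\hat x_j-\hat x_i$ is at least $(1+o(1))t^5$. The first coordinate has modulus at most $(2+o(1))t\xi$, and the last two are $O(t^7)$. Since $g_j^{(2)}\sim3t$, we get $E_j(i)\gtrsim t^6$. □

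It remains to enter this orbit from a steepest descent step.

**Lemma 4.4.** *There is $c_0=c_0(u,\rho,\mu)\in(0,1)$ with the following property. For every function $\theta$ and all small $t$, there are $f\in\mathcal F(c_0,t^{-8}/c_0)$ on $\mathbb R^4$ and a sequence (2.4) with $d_1=-g_1$ such that, for all $k$,*

$$p_k>0,\quad h_k\in\{1,\rho,\rho^2,\dots\},\quad f_k-f_{k+1}=\theta(h_k)\sigma_kp_k,\quad \Delta_{k+1}\ge c_0\exp(-t^{13}k/c_0)\,\Delta_1 .$$

*Proof.* We add two steps, numbered $-1$ and $0$, and renumber at the end.

In the plane spanned by $g_1$ and $D_1$, use coordinates relative to an orthogonal basis $g_1,\tilde g$ with $\|\tilde g\|=\|g_1\|$. Thus $\tilde g=(0,\pm1,0,0)+o(1)$. With $\omega=u^{-1/2}$, $X>1$ and $\zeta>0$, put

$$g_{-1}=\frac X{u\zeta}(\omega,1),\qquad g_0=X(1,-\omega),\qquad d_{-1}=-g_{-1}.$$

Then (2.4) gives

$$d_0=-X(1+\zeta\omega,\ \zeta-\omega),\qquad d_1=(-1,0)+\frac{X-1}{X(u+1)}(1+\zeta\omega,\ \zeta-\omega).$$

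The first coordinate of $d_1$ vanishes at a value $\zeta_0$, which decreases strictly to $u^{3/2}$ as $X\to\infty$. For $\zeta$ near $\zeta_0$, the numbers $p_{-1},p_0$ and the first coordinates of $g_{-1},g_0$ are positive and of order $X$.

Fix a large $X$ with $\zeta_0\ne\omega$. For a suitable sign of $\tilde g$, some $\zeta=\zeta_0+o(1)$ makes $d_1$ a positive multiple of $D_1$. Since $g_1^\top x_1=1$ and $\tilde g^\top x_1=o(1)$, we also have

$$p_i\ge2/\mu,\qquad g_i^\top x_1\ge1\qquad(i=-1,0).$$

Take $h_{-1}=1$ and $h_0=t$. Define $x_i=x_{i+1}-\sigma_ie_i$ and $f_i=f_{i+1}+\theta_i\sigma_ip_i$ for $i=0,-1$. Then $\sigma_{-1}\asymp1$ and $\sigma_0\asymp t$.

We claim that, for some constant $c_1\in(0,\frac12)$,

$$\mathcal B(i,j)\ge c_1\big(t^8\|g_i-g_j\|^2+\|x_i-x_j\|^2\big)\qquad(i,j\ge-1). \tag{4.12}$$

For $i,j\ge1$, (4.1) gives

$$\mathcal B(i,j)=\tfrac12(\phi_i-\phi_j)^2+\phi_i\phi_j\,\hat g_j^\top(\hat x_j-\hat x_i).$$

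Moreover $\|g_i-g_j\|\lesssim|\phi_i-\phi_j|+\min\{\phi_i,\phi_j\}\|\hat g_i-\hat g_j\|$, and likewise for $x$. So (4.12) follows from Lemma 4.3.

For $i\in\{-1,0\}$ and $k\ge1$, we use $\hat x_k=x_1+O(t^5)$, $\hat g_k=g_1+O(t)$ and $\hat g_k^\top\hat x_k=1$. They give

$$\begin{aligned}\mathcal B(k,i)&=\tfrac12(1-\phi_k)^2+(1-\phi_k)(g_i^\top x_1-1)+\sigma_i\big((1-\theta_i)p_i+o(1)\big),\\ \mathcal B(i,k)&=\tfrac12(1-\phi_k)^2+\sigma_i\big(\theta_ip_i+\phi_kg_1^\top e_i+o(1)\big).\end{aligned}$$

Both are $\gtrsim(1-\phi_k)^2+\sigma_i$. This suffices, because $\|g_i-g_k\|\lesssim1$ and $\|x_i-x_k\|\lesssim1-\phi_k+\sigma_i$.

Finally, $g_0^\top e_{-1}=0$ gives $\mathcal B(-1,0)\asymp\mathcal B(0,-1)\asymp1$. This proves (4.12).

By (4.12), the triples $(x_k,\ g_k-c_1x_k,\ f_k-\frac{c_1}2\|x_k\|^2)$ satisfy the hypothesis of Lemma 4.1 with $M=t^{-8}/c_1$. Adding $\frac{c_1}2\|x\|^2$ to the resulting function gives an interpolant $f\in\mathcal F(c_1,M+c_1)$.

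Since $\lambda<1$, we have $(x_k,g_k,f_k)\to0$, so $f^*=0$. The bound on $\Delta_{k+1}$ follows from

$$f_{1+lS}=\lambda^{2l}/2,\qquad \lambda^2=1-O(t^{10}),\qquad S\ge2t^{-3},\qquad f_{-1}=O(1). \qquad □$$

We can now prove the main result.

**Theorem 4.1.** *Let $u_1=\gamma=0$, and fix $u_2,c,m>0$ and $\rho,\mu\in(0,1)$. There are constants $C,L_0,\varepsilon_0>0$ such that, for all $L\ge L_0$ and $0<\varepsilon\le\varepsilon_0$, Algorithm 2.1 satisfies*

$$C^{-1}\kappa^{13/8}\log\frac1\varepsilon\ \le\ N(m,L,\varepsilon)\ \le\ C\kappa^{13/8}\log\frac1\varepsilon. \tag{4.13}$$

*The lower bound holds already for $n=4$.*

*Proof.* Put $u=u_2$. For large $L$, Lemma 2.1 gives (3.1) with a constant $h_*$ and $\Lambda=cuL=cum\kappa$. The upper bound follows from Theorem 3.1.

For the lower bound, choose $M\ge m/c_0$ such that $1/M\in\{cu\rho^j:j\ge0\}$ and $\mu(1+c/M)\le\bar\theta$. Apply Lemma 4.4 with $\theta(h)=\mu(1+ch/M)$, taking for $t$ the smallest power of $\rho$ with $Mt^{-8}/c_0\le L$. Then $Mf\in\mathcal F(m,L)$ and $t^{-8}\asymp\kappa$.

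The same points obey (2.4) for $Mf$, with $h_k/M$ in place of $h_k$. Each $h_k/M$ is a trial value of the line search. At this value (2.2) holds, and (2.1) holds with equality.

The difference between the two sides of (2.1) is strictly convex in the step length, and it vanishes at $0$ and at $\alpha_k$. Hence every longer trial step is rejected, and Algorithm 2.1 generates exactly these points. For $\varepsilon\le c_0^2$ it needs at least $\frac12c_0t^{-13}\log(1/\varepsilon)$ iterations. □

The result does not depend on backtracking.

**Theorem 4.2.** *Fix $0<\mu<\mu'<1$. Consider all runs of the LS method in which every direction is a descent direction and every step satisfies the weak Wolfe conditions*

$$f_{k+1}\le f_k+\mu\alpha_kg_k^\top d_k,\qquad g_{k+1}^\top d_k\ge\mu'g_k^\top d_k .$$

*Let the supremum defining $N$ also range over these runs. Then (4.13) holds for all large $\kappa$ and small $\varepsilon$, with constants and thresholds depending only on $\mu$ and $\mu'$.*

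*Proof.* The second Wolfe condition gives $Lh_k\ge1-\mu'$. The first, together with (H2), gives $h_k\le2/m$. So Theorem 3.1 applies with $u=1$ and $\Lambda=2\kappa$.

If a run stops at the minimizer, set $g_j=0$ and $w_j=Y_j=0$ from there on. The proof is unchanged, because the hypothesis of Lemma 3.1 at a nonstationary point excludes termination within five steps.

For the lower bound, use Lemma 4.4 with $u=1$, $\rho=1/2$ and $\theta\equiv\mu$. The first Wolfe condition holds with equality. Convexity then gives $g_{k+1}^\top d_k\ge\mu g_k^\top d_k$, which implies the second. Multiplying $f$ by a constant and dividing the steps $\alpha_k$ by it gives any prescribed $m$. □

## 5. Conclusion

On smooth strongly convex functions, with $m$ and the parameters fixed, the Sun–Liu line search keeps the order of steepest descent whenever $u_1>0$. For $u_1=0$, replacing sufficient descent by descent costs exactly a factor of order $\kappa^{5/8}$ in the worst case. Any fixed positive $u_1$ or $\gamma$ removes this factor and requires no knowledge of $L$.

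The slow example is finely tuned, and we make no claim about typical performance. The exact exponents in two and three variables remain open.
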